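\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Note on super-flat mixtures and the maximal number of modes\\ for totally positive kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polyanskiy and Wu used the Gauss-Hermite quadrature to build a ``super-flat'' Gaussian mixture. We show
that this construction is exactly extremal for a global problem, and that the reason is total positivity.
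Take any analytic, extended totally positive kernel that reproduces constants and whose components have
interior modes. Then a mixture with parameters in $[A,B]$ can have $k$ modes if and only if some
$k$-component mixture with parameters in $(A,B)$ has its first $2k-1$ derivatives vanishing at a single
point. As a corollary, in every one-parameter exponential family with infinite support, zeros of orthogonal
polynomials give the exact maximal number of atoms of the nonparametric maximum likelihood estimator over
real samples in a compact interval of the mean range. We also answer, in the negative, the question of
Polyanskiy and Wu on Gaussian mixtures with $n$ iid standard normal means and free weights. With high
probability, the derivative of the flattest such mixture has size
$\exp(-\frac12\log n\log\log n+O(\log n))$ on the unit disk, and the largest number of modes is exactly
what it would be if the whole interval spanned by the sample were available.
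\end{abstract}

\section{Counting the modes of a mixture}

Let $I,X\subset\R$ be open intervals and let $K$ be a positive kernel on $I\times X$. We are interested in
the number of modes (local maxima) of the mixture
$$ F_\pi(z)\triangleq\int K(z,x)\,d\pi(x),\qquad z\in I, $$
when the probability measure $\pi$ is confined to an interval $[A,B]\subset X$, $A<B$. The basic example is
$K(z,x)=\phi(z-x)$, with $\phi$ the standard normal density. For this kernel, Polyanskiy and Wu
\cite[Corollary 3]{PW20a} reweighted the $k$-point Gauss-Hermite quadrature and obtained a mixture that is
almost constant near the origin. Their mixture has the following property. We say that $\pi$ is
\emph{super-flat of order $k$ at $z$} if it has exactly $k$ atoms, no other mass, and
$$ F_\pi'(z)=F_\pi''(z)=\cdots=F_\pi^{(2k-1)}(z)=0. $$

A small perturbation splits such a critical point into $k$ modes and $k-1$ local minima. Can $k$ modes be
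obtained from a shorter interval, by placing them far apart or by using many more than $k$ components? We
show that they cannot, under the following assumptions.

\begin{itemize}
\item[(K1)] $K$ is real-analytic and extended totally positive. That is, for every $r\ge1$ the function
$$ \Delta_r(z;t_1,\ldots,t_r)\triangleq
\frac{\det[\partial_z^{i-1}K(z,t_j)]_{i,j=1}^r}{\prod_{i<j}(t_j-t_i)}, $$
extended by continuity to coinciding $t_j$, is positive on $I\times X^r$.
\item[(K2)] $K$ reproduces constants. That is, $\int K(z,x)\,d\mu(x)=1$ on $I$ for some positive measure
$\mu$ on $X$ with infinite support, and this identity may be differentiated under the integral any number
of times.
\item[(K3)] Each of $K(\cdot,A)$ and $K(\cdot,B)$ has a mode in $I$.
\end{itemize}

\begin{theorem}\label{th:main}
Assume (K1)--(K3) and let $k\ge2$. The following are equivalent:
\begin{itemize}
\item[(a)] $F_\pi$ has at least $k$ modes for some $\pi$ supported on $[A,B]$;
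\item[(b)] some distribution with atoms in $(A,B)$ is super-flat of order $k$ at some point of $I$.
\end{itemize}
Furthermore, if (b) fails, then any $\pi$ on $[A,B]$ for which $F_\pi'$ has at least $2k-1$ zeros, counted
with multiplicity, is itself super-flat of order $k$. At each point of $I$ at most one distribution is
super-flat of order $k$.
\end{theorem}

\begin{remark}
The earlier results known to us give the order of growth only. For the Gaussian kernel and
$[A,B]=[-a,a]$, Jensen's formula bounds the number of modes by $O(a^2)$; see \cite[Theorem 6]{DYPS20} and
\cite{PW20b}. Mixtures with $\Omega(a^2)$ modes were constructed in \cite{KK20} and
\cite[Section 5.4]{PW20b}, and the lattice mixtures of \cite{KK20} are shown there to have at least about
$a^2/(4\pi)$ modes. Jensen's formula also gives an upper bound for continuous exponential families
\cite[Theorem 3]{PW20b}. Theorem~\ref{th:main} gives the exact answer for every interval, and it does not
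need an exponential kernel. Explicit cases are worked out in Section~\ref{sec:exp}.
\end{remark}

The proof rests on a rule for counting the critical points of a ratio. For a real-analytic $h$ on $I$, let
$Z(h)$ be its number of zeros with multiplicity, with the convention $Z(0)=-1$. Rolle's theorem then reads
$Z(h)\le1+Z(h')$ in all cases. We write $h[z_1,\ldots,z_j]$ for divided differences. Thus $h$ vanishes on a
list $(z_1,\ldots,z_N)$, with multiplicities, if and only if $h[z_1,\ldots,z_j]=0$ for all $j\le N$. For a
finite multiset $U\subset X$, let $V_U$ be the span of the functions $\partial_x^iK(\cdot,t)$, where
$t\in U$ and $i$ is smaller than the multiplicity of $t$.

\begin{proposition}\label{pr:count}
Assume (K1) and (K2). For every $U$, the space $V_U$ has dimension $|U|$ and its nonzero elements have at
most $|U|-1$ zeros. If $\rho$ is a distribution on $r$ atoms and $g=F_\rho$, then:
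\begin{itemize}
\item[(i)] $g$ is not constant and $Z(g')\le2r-1$.
\item[(ii)] Suppose that $\rho$ and $\pi$ are supported on $[A,B]$, that $\pi$ is not concentrated on the
atoms of $\rho$, and that $r_0$ atoms of $\rho$ lie in $(A,B)$. Then $F_\pi/g$ is not constant and
$Z((F_\pi/g)')\le r+r_0-1$.
\item[(iii)] If $U$ contains the atoms of $\rho$ and $f\in V_U$, then $Z((f/g)')\le|U|-2$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $U=\{t_1,\ldots,t_N\}$ and $p_U(x)=\prod_j(x-t_j)$. Denote by $v_j$ the divided difference of
$K(z,\cdot)$ at $t_1,\ldots,t_j$, regarded as a function of $z$. The functions $v_1,\ldots,v_N$ span $V_U$
and their Wronskian is $\Delta_N(z;U)>0$. Hence they form a basis, and
$$ L_Uf\triangleq\frac{W(v_1,\ldots,v_N,f)}{W(v_1,\ldots,v_N)} $$
is the unique monic differential operator of order $N$ with null space $V_U$. (We take $L_\emptyset f=f$
and $\Delta_0=1$.) Newton's interpolation formula gives
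\begin{equation}\label{eq:sign}
L_UK(\cdot,x)=p_U(x)\,u_{U,x},\qquad u_{U,x}(z)\triangleq\frac{\Delta_{N+1}(z;U,x)}{\Delta_N(z;U)}>0 .
\end{equation}
Adding a point $t$ to $U$ gives the factorization
\begin{equation}\label{eq:factor}
L_{U+t}f=u_{U,t}\cdot\Big(\frac{L_Uf}{u_{U,t}}\Big)',
\end{equation}
because both sides are monic of order $N+1$ and annihilate $V_{U+t}$. By Rolle's theorem,
\begin{equation}\label{eq:rolle}
Z(L_Uf)\le1+Z(L_{U+t}f).
\end{equation}
In particular $Z(f)\le|U|+Z(L_Uf)=|U|-1$ for $f\in V_U$.

Let $T=\{x_1<\cdots<x_r\}$ be the atoms of $\rho$. We claim that for every real-analytic $f$ and every
multiset $U\supset T$,
\begin{equation}\label{eq:ratio}
Z((f/g)')\le|U|-1+Z(L_Uf).
\end{equation}
Set $T_j=\{x_1,\ldots,x_j\}$, $f_j=L_{T_j}f$ and $g_j=L_{T_j}g$. Since the atoms are removed from left to
right, \eqref{eq:sign} shows that $g_j>0$ for $0\le j\le r-1$. Fix $j\le r-2$ and put
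$u=u_{T_j,x_{j+1}}$, $P=f_j/u$ and $Q=g_j/u$. By \eqref{eq:factor} we have $Q>0$, $Q'>0$ and
$P'/Q'=f_{j+1}/g_{j+1}$. The function $E=QP'/Q'-P$ satisfies
$$ \Big(\frac PQ\Big)'=\frac{Q'}{Q^2}\,E,\qquad E'=Q\Big(\frac{P'}{Q'}\Big)' . $$
Therefore $Z((f_j/g_j)')\le1+Z((f_{j+1}/g_{j+1})')$. Finally, $g_{r-1}$ is a positive constant times
$u_{T_{r-1},x_r}$, so $Z((f_{r-1}/g_{r-1})')=Z(L_Tf)$ by \eqref{eq:factor}. This proves \eqref{eq:ratio}
for $U=T$, and \eqref{eq:rolle} extends it to all $U\supset T$.

Part (iii) is the case $L_Uf=0$ of \eqref{eq:ratio}. For (i), take $f=1$ and let $U$ contain each atom
twice. By (K2) and \eqref{eq:sign}, $L_U1=\int p_T(x)^2u_{U,x}\,d\mu(x)>0$. For (ii), take $f=F_\pi$ and
let $U$ contain the atoms in $(A,B)$ twice and the others once. Then $p_U$ does not change sign on $[A,B]$
and vanishes only on $T$, so $L_Uf$ has no zeros. In both cases $L_Ug=0$, so $f/g$ is not constant, and
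\eqref{eq:ratio} gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Proposition~\ref{pr:count}(i), the modes $\theta_A,\theta_B$ in (K3) are the only critical points of
$K(\cdot,A)$ and $K(\cdot,B)$. Since $\Delta_2>0$, the function $\partial_z\log K(z,x)$ increases in $x$.
Hence for every $\pi$ on $[A,B]$,
\begin{equation}\label{eq:ends}
F_\pi'(z)>0\quad\text{for }z<\theta_A,\qquad F_\pi'(z)<0\quad\text{for }z>\theta_B .
\end{equation}
Let $\calP_k$ be the $(2k-1)$-dimensional manifold of distributions on exactly $k$ atoms
$x_1<\cdots<x_k$ in $X$, with weights $w_i>0$. For $\bz\in I^{2k-1}$ define
$$ \Psi(\pi,\bz)\triangleq\big((\log F_\pi)'[z_1,\ldots,z_j]\big)_{j=1}^{2k-1}\in\R^{2k-1}. $$
This map is smooth on $\calP_k\times I^{2k-1}$. It is also jointly continuous in $\bz$ and in $\pi$ on
$[A,B]$, for the weak topology. Note that $\Psi(\pi,\bz)=0$ means that $F_\pi'$ vanishes on $\bz$, and
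$\Psi(\pi,\bz)=\Psi(\rho,\bz)$ means that $(F_\pi/F_\rho)'$ does.

\medskip\noindent\emph{Step 1: $\Psi(\cdot,\bz)$ is a local diffeomorphism on $\calP_k$.}
A tangent vector at $\rho$ changes $g=F_\rho$ by
\begin{equation}\label{eq:tangent}
f=\sum_{i=1}^k\big(\dot w_iK(\cdot,x_i)+w_i\dot x_i\,\partial_xK(\cdot,x_i)\big),\qquad\sum_i\dot w_i=0,
\end{equation}
and it changes $(\log g)'$ by $(f/g)'$. If the vector is in the kernel of the differential, then $(f/g)'$
vanishes on $\bz$. Proposition~\ref{pr:count}(iii) with $|U|=2k$ forces $f=cg$ for a constant $c$. By
linear independence, $\dot x_i=0$ and $\dot w_i=cw_i$. So $c=0$ and the tangent vector is zero.

This already gives (b)$\Rightarrow$(a). Start from $\Psi(\rho,(z,\ldots,z))=0$ and use the implicit
function theorem to move the $2k-1$ points apart, keeping the atoms in $(A,B)$. By
Proposition~\ref{pr:count}(i), these points are all the zeros of the derivative of the new mixture, and
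they are simple. By \eqref{eq:ends}, $k$ of them are modes.

\medskip\noindent\emph{Step 2: if $\pi$ on $[A,B]$ has more than $k$ support points, then for every $\bz$
there is $\rho\in\calP_k$ with atoms in $(A,B)$ and $\Psi(\rho,\bz)=\Psi(\pi,\bz)$.}
Pick $\rho_0\in\calP_k$ with atoms in $(A,B)$, and let $\pi_t=(1-t)\rho_0+t\pi$. Consider the set of
$t\in[0,1]$ for which such a $\rho$ exists with $\pi_t$ in place of $\pi$. This set contains $0$, and it is
open by Step 1. Let $t>0$ be one of its limit points. By compactness there is a distribution $\rho$ on
$r\le k$ atoms in $[A,B]$ with $\Psi(\rho,\bz)=\Psi(\pi_t,\bz)$. Since $\pi_t$ has more than $k$ support
points, Proposition~\ref{pr:count}(ii) applies and gives $2k-1\le r+r_0-1$. Thus $r=r_0=k$. The set is
therefore closed, and it contains $t=1$.

\medskip\noindent\emph{Step 3: if $\rho\in\calP_k$, $\Psi(\rho,\bz)=0$, and the $z_j$ are not all equal,
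then there is $\tilde\rho\in\calP_k$ with atoms in $(x_1,x_k)$ and $Z(F_{\tilde\rho}')=2k-1$.}
Let $\zeta_1\ne\zeta_2$ occur in $\bz$ with multiplicities $m_1,m_2$. For small $s\in\R^2$, let $\bz(s)$ be
obtained by moving all copies of $\zeta_l$ to $\zeta_l+s_l$. Step 1 gives a smooth family
$\rho(s)\in\calP_k$ with $\rho(0)=\rho$ and $\Psi(\rho(s),\bz(s))=0$. It suffices to show that
$s\mapsto(x_1(s),x_k(s))$ has a nonsingular differential at $0$, since we can then increase $x_1$ and
decrease $x_k$ simultaneously. Write
$$ F_{\rho(s)}'(z)=h(z,s)\prod_{j=1}^{2k-1}(z-z_j(s)). $$
Here $h$ is smooth, being a divided difference, and $h(\cdot,0)$ has no zeros by
Proposition~\ref{pr:count}(i). Suppose that the derivative in a direction $e\in\R^2$ has
$\dot x_1=\dot x_k=0$, and let $f$ be the corresponding function \eqref{eq:tangent}. Then
\begin{equation}\label{eq:poles}
f'(z)=\Big(\dot h(z,0)-h(z,0)\sum_{l=1}^2\frac{m_le_l}{z-\zeta_l}\Big)\prod_{j=1}^{2k-1}(z-z_j).
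\end{equation}
So $f'$ and $g'=F_\rho'$ both vanish on the list of $2k-3$ points obtained by deleting one copy of each
$\zeta_l$ from $\bz$. Hence $(f/g)'$ vanishes on this list as well. On the other hand $f\in V_U$ with
$|U|=2k-2$, because $\dot x_1=\dot x_k=0$. Proposition~\ref{pr:count}(iii) allows only $2k-4$ zeros, so
$f/g$ is constant, and $f=0$ as in Step 1. The bracket in \eqref{eq:poles} then has no poles, which means
that $e=0$.

\medskip\noindent\emph{Step 4: conclusion.}
Let $\pi$ on $[A,B]$ satisfy $Z(F_\pi')\ge2k-1$, and suppose that $\pi$ is not super-flat of order $k$. We
show that (b) holds. This proves the first assertion after the equivalence. It also proves
(a)$\Rightarrow$(b), because a mixture with $k$ modes has at least $2k-1$ distinct critical points, while a
super-flat one has only one.

If $\pi$ has more than $k$ support points, apply Step 2 to a list of $2k-1$ zeros of $F_\pi'$. Otherwise
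$\pi\in\calP_k$ by Proposition~\ref{pr:count}(i), and we apply Step 3. In either case we find an interval
$[A',B']\subset(A,B)$ for which the set
$$ \mathcal{C}=\{\rho\text{ on at most $k$ atoms in }[A',B']:\ Z(F_\rho')\ge2k-1\} $$
is nonempty. This set is weakly compact, by the continuity of $\Psi$ and because \eqref{eq:ends} confines
all critical points to $[\theta_A,\theta_B]$. It lies in $\calP_k$ by Proposition~\ref{pr:count}(i). Hence
$x_k-x_1$ is continuous on $\mathcal{C}$ and attains its minimum. By Step 3, all $2k-1$ critical points of
a minimizer coincide, which is (b).

Finally, suppose that $\rho$ and $\tilde\rho$ are super-flat of order $k$ at the same point. Then
$(F_{\tilde\rho}/F_\rho)'$ vanishes there to order $2k-1$. Apply Proposition~\ref{pr:count}(iii) with $U$
the union of their atoms. The ratio is constant, so $\rho=\tilde\rho$.
\end{proof}

\begin{remark}
The factorization \eqref{eq:factor} and its use with Rolle's theorem are classical; see \cite{Pol22,Kar68}.
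The auxiliary function $E$ comes from the monotone form of l'H\^opital's rule \cite{Pin06}. For the
Gaussian kernel, the bound of $r$ modes for $r$ components goes back to \cite{Sil81}. Step 2 is modelled on
the lower principal representation of Markov and Krein \cite{KS66}, but that theorem does not apply here.
The functions $\partial_zK(z_j,\cdot)$ all integrate to zero against $\pi$ when the $z_j$ are critical
points, so they do not form a Chebyshev system.
\end{remark}

\section{Exponential families}\label{sec:exp}

For exponential kernels, condition (b) is a statement about Gauss quadrature. Let $\mu$ be a measure on
$\R$ with infinite support, such that $\kappa(\theta)=\log\int e^{\theta x}d\mu(x)$ is finite on an open
interval $I$. Put
$$ K(\theta,x)=e^{\theta x-\kappa(\theta)},\qquad P_\theta(dx)=K(\theta,x)\mu(dx). $$
For $A<B$ in the mean range $\kappa'(I)$, define
$$ M(A,B)\triangleq\max\left\{k:\begin{array}{l}\text{for some $\theta\in I$, all zeros of the degree-$k$}\\
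\text{orthogonal polynomial of $P_\theta$ lie in $(A,B)$}\end{array}\right\}. $$
This number is finite. Otherwise the corresponding $\theta$'s, whose means lie in $(A,B)$, would accumulate
at some $\theta\in I$. All moments of this $P_\theta$ would be those of a distribution on $[A,B]$, so $\mu$
would be supported on $[A,B]$, contradicting $A\in\kappa'(I)$.

Given a sample $x_1,\ldots,x_n$, a nonparametric maximum likelihood estimator (NPMLE) is a distribution
$\nu$ on $I$ that maximizes $\sum_i\log p_\nu(x_i)$, where $p_\nu(x)=\int K(\theta,x)\,d\nu(\theta)$. By
\cite{Lin83} (see also \cite[Section 2]{PW20b}), $\nu$ is a maximizer if and only if
\begin{equation}\label{eq:kkt}
D_\nu(\theta)\triangleq\frac1n\sum_{i=1}^n\frac{K(\theta,x_i)}{p_\nu(x_i)}\le1\qquad\text{for all }\theta\in I,
\end{equation}
and in that case $D_\nu=1$ on the support of $\nu$.

\begin{corollary}\label{cor:exp}
In the above setting, the largest number of modes of $F_\pi$ over all $\pi$ on $[A,B]$ equals $M(A,B)$.
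Every NPMLE of a sample contained in $[A,B]$ has at most $M(A,B)$ atoms. There is a sample of real numbers
in $[A,B]$ whose NPMLE is unique and has exactly $M(A,B)$ atoms.
\end{corollary}

\begin{proof}
Take $X=\R$. Vandermonde's formula gives $\Delta_r=\prod_jK(\theta,t_j)$, so (K1) holds, and (K2) and (K3)
are immediate. The distribution $\rho=\sum_{i\le k}w_i\delta_{x_i}$ is super-flat at $\theta_0$ if and only
if $\sum_iw_ie^{\theta x_i}-F_\rho(\theta_0)e^{\kappa(\theta)}$ vanishes to order $2k$ at $\theta_0$. This
says that the distribution with masses $w_iK(\theta_0,x_i)/F_\rho(\theta_0)$ at the $x_i$ shares its first
$2k-1$ moments with $P_{\theta_0}$. In other words, it is the Gauss quadrature of $P_{\theta_0}$, whose
nodes are the zeros of the degree-$k$ orthogonal polynomial \cite[Section 3.4]{Sze75}. The first claim now
follows from Theorem~\ref{th:main}. The second follows because $D_\nu$ is a multiple of some $F_\pi$, and
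all support points of an NPMLE are modes of $D_\nu$.

For the last claim let $k=M(A,B)$. Take a super-flat mixture with $k$ atoms in $(A,B)$, and rescale it to
$F=\sum_iw_iK(\cdot,x_i)$ so that $F-1$ has a zero of order $2k$ at $\theta_0$. We now vary all $2k$
parameters $(w_i,x_i)$. The first-order changes of $F$ form a space $V_U$ with $|U|=2k$, whose nonzero
elements have at most $2k-1$ zeros. By the implicit function theorem, applied to divided differences, we can
therefore arrange that $F-1$ has double zeros at distinct points $\theta_1<\cdots<\theta_k$ near
$\theta_0$. By Rolle's theorem, Proposition~\ref{pr:count}(i) and \eqref{eq:ends}, these are exactly the
modes of $F$. Thus $F\le1$, with equality only at the $\theta_l$.

For $\nu=\sum_l\alpha_l\delta_{\theta_l}$ with positive weights, set $q_i=w_ip_\nu(x_i)$. Then
$\sum_iq_i=\sum_l\alpha_lF(\theta_l)=1$. The matrix $[K(\theta_l,x_i)]$ is invertible by
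Proposition~\ref{pr:count}. So the vectors $q$ fill an open subset of the simplex, and we can choose $q$
rational. A sample that contains each $x_i$ with frequency $q_i$ has $D_\nu=F$, and $\nu$ is an NPMLE by
\eqref{eq:kkt}. By strict concavity of the logarithm, any other NPMLE has the same values $p_\nu(x_i)$. It
is then supported on the $\theta_l$, and it equals $\nu$ by invertibility.
\end{proof}

The extremal sample lies in the support of the model whenever $[A,B]\subset\operatorname{supp}\mu$. For
discrete families with data restricted to the lattice, we claim only the upper bound. Here are three
examples, in which $j_\alpha$ denotes the first positive zero of the Bessel function $J_\alpha$.

\begin{itemize}
\item \emph{Gaussian.} Let $H_k$ be the monic Hermite polynomials orthogonal with respect to $\phi$. Denote
by $\xi_k$ and $\xi_k'$ the largest and second largest zeros of $H_k$. Since
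$\phi(z-x)=\phi(x)e^{zx-z^2/2}$, the largest number of modes of $\pi*\phi$ over all $\pi$ on $[-a,a]$ is
\begin{equation}\label{eq:m}
m(a)\triangleq\max\{k:\xi_k<a\}.
\end{equation}
The thresholds for two, three and four modes are $1$, $\sqrt3$ and $\sqrt{3+\sqrt6}$. At $a=\xi_k$, the
mixture of \cite{PW20a} with $k$ components is the only one with $2k-1$ critical points, counted with
multiplicity. By \cite[\S18.16(v)]{DLMF},
\begin{equation}\label{eq:airy}
\xi_k=\sqrt{4k+2}-a_1k^{-1/6}+O(k^{-5/6}),\qquad \xi_k'=\sqrt{4k+2}-a_2k^{-1/6}+O(k^{-5/6}),
\end{equation}
where $-a_1=-2.338\ldots$ and $-a_2=-4.087\ldots$ are the first two zeros of the Airy function. Hence
$m(a)=a^2/4+a_1(a/2)^{2/3}+O(1)$.

\item \emph{Gamma.} Let $\mu(dx)=x^{\alpha-1}dx$ on $(0,\infty)$, with $\alpha>0$. Then $M(A,B)\ge k$ if and
only if $B/A$ exceeds the ratio of the largest to the smallest zero of the Laguerre polynomial
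$L_k^{(\alpha-1)}$. These zeros are asymptotic to $4k$ and $j_{\alpha-1}^2/(4k)$
\cite[Sections 6.32 and 8.1]{Sze75}. So $M(A,B)\sim\frac14j_{\alpha-1}\sqrt{B/A}$ as $B/A\to\infty$. In
particular, the worst-case size of the NPMLE for mixtures of exponential distributions is asymptotic to
$0.601\ldots\cdot\sqrt{x_{\max}/x_{\min}}$.

\item \emph{Freud.} Let $\mu(dx)=e^{-|x|^\beta}dx$, with $\beta>1$. The zeros increase with $\theta$
\cite[Theorem 6.12.1]{Sze75}, so by symmetry it suffices to take $\theta=0$ in $M(-a,a)$. The largest zero
is asymptotic to $(c_\beta k)^{1/\beta}$, where
$c_\beta=\sqrt\pi\,\Gamma(\frac\beta2)/\Gamma(\frac{\beta+1}2)$ \cite{Rak84}. So
$M(-a,a)\sim a^\beta/c_\beta$.
\end{itemize}

\begin{remark}
Theorem~\ref{th:main} can also be made explicit outside exponential families. For $\alpha,\beta>0$ take the
generalized logistic kernel $K(z,x)=t^\beta(1-t)^\alpha$, where $t=1/(1+e^{z-x})$. By induction,
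$\partial_z^jK=Q_j(t)K$ for a polynomial $Q_j$ of degree $j$ with positive leading coefficient. Since
$\partial_xt>0$, Vandermonde's formula gives (K1). Condition (K2) holds with a multiple of Lebesgue
measure, and (K3) is clear. As $K\,dx=t^{\beta-1}(1-t)^{\alpha-1}dt$, the super-flat mixtures correspond to
the Gauss quadrature for this Jacobi weight on $(0,1)$. If its nodes are $t_1<\cdots<t_k$, then $k$ modes
are possible if and only if
$$ B-A>\log\frac{t_k(1-t_1)}{t_1(1-t_k)} . $$
\end{remark}

\section{Super-flat Gaussian mixtures with random means}

We now take iid means $x_1,\ldots,x_n\sim\calN(0,1)$ and consider
$$ F_w(z)=\sum_{i=1}^nw_i\phi(z-x_i),\qquad w_i\ge0,\quad\sum_iw_i=1, $$
where the weights may depend on the sample. It was asked in \cite[Remark 4]{PW20a} whether randomness of
the means rules out super-flatness. Precisely, is $\sup_{|z|\le1}|F_w'(z)|\ge n^{-O(1)}$ for all $w$, with
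high probability? The answer is no. In fact, the sample can produce as many modes as the whole interval it
spans.

\begin{theorem}\label{th:random}
Let $b=(x_{\max}-x_{\min})/2$. There is an absolute constant $C$ such that, with probability tending to one,
\begin{equation}\label{eq:flat}
\Big|\log\min_w\sup_{z\in\mathbb{C},\,|z|\le1}|F_w'(z)|+\frac12\log n\log\log n\Big|\le C\log n,
\end{equation}
and the largest number of modes of $F_w$ over all $w$ is exactly $m(b)$. Moreover,
\begin{equation}\label{eq:mb}
m(b)=\frac12\log n+a_1\Big(\frac12\log n\Big)^{1/3}-\frac14\log\log n+O_{\mathbb{P}}(1).
\end{equation}
\end{theorem}

\begin{remark}
The hypercontractivity bounds of \cite{HOL23} show that $e^{O(j)}$ Gaussian samples are likely to support a
positive quadrature of degree $j$. Together with the argument of \cite{PW20a}, this would already give a
negative answer, with some smaller constant in place of $\frac12$. Theorem~\ref{th:random} identifies the
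constant, and it gives the number of modes with no error at all.
\end{remark}

The difficulty is that the gaps of the sample near its extremes are of order $1/\sqrt{\log n}$, which is
also the order of $\xi_{k+1}-\xi_k$. So we cannot simply round the nodes of a quadrature to sample points.
Instead we pin two nodes at the extremes, following the Jacobi matrix construction of Lobatto rules in
\cite{Gol73}, and let the other nodes slide. Below, $G\sim\calN(0,1)$.

\begin{proposition}\label{pr:lobatto}
Let $k$ be sufficiently large and $\xi_k+1/k\le b\le\xi_{k+1}$. Suppose that $S\subset[-b,b]$ contains
$\pm b$ and meets every open interval of length $k^{-7}$ inside
$\Lambda\triangleq[-b+k^{-1/6},\,b-k^{-1/6}]$. Then $\EE P(G)>0$ for every nonzero polynomial $P$ of degree
at most $2k-2$ that is nonnegative on $S$.
\end{proposition}

\begin{proof}
We use the identities $H_k'=kH_{k-1}$, $H_k=yH_{k-1}-H_{k-1}'$ and $H_{k+1}=yH_k-kH_{k-1}$. The ratio
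$R=H_k/H_{k-1}$ equals $y-\sum_\zeta(y-\zeta)^{-1}$, where the sum is over the zeros of $H_{k-1}$. Thus on
$(\xi_{k-1},\infty)$ we have $R'\ge1$ and $R(y)\le y$. The function $yR(y)$ is nonpositive on
$(\xi_{k-1},\xi_k]$, increases after $\xi_k$, and equals $k$ at $\xi_{k+1}$. So $\gamma\triangleq R(b)$
satisfies
$$ 1/k\le\gamma\le b=O(\sqrt k),\qquad b\gamma\le k . $$

For $0\le s\le1/k$, let $J_s$ be the symmetric tridiagonal matrix, indexed by $0,\ldots,k$, with
$$ \text{diagonal }(0,\ldots,0,\gamma s,-bs),\qquad
\text{off-diagonal }\big(\sqrt1,\ldots,\sqrt{k-1},\sqrt{b\gamma(1-s^2)}\big). $$
For $j\le2k-2$, the entry $(J_s^j)_{00}$ involves only entries that $J_s$ shares with the Jacobi matrix of
the Hermite polynomials. Hence it equals $\EE G^j$. The spectral measure of $J_s$ at the index $0$ is
therefore a quadrature for $\calN(0,1)$, exact up to degree $2k-2$, with positive weights. Its nodes are the
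$k+1$ simple zeros of the characteristic polynomial
$$ N_s(y)=(y+bs)H_k(y)-\gamma(b+sy)H_{k-1}(y). $$
Two of them are $\pm b$, for every $s$. We call the other $k-1$ the inner nodes.

The inner nodes stay in $\Lambda$. Indeed, by the properties of $yR(y)$, the only zero of $N_0$ in
$(\xi_{k-1},\infty)$ is $b$. On $(\xi_{k+1}',\xi_{k-1}]$ we have $H_{k+1}<0$ and $H_{k-1}\le0$, so
$N_0=H_{k+1}+(k-b\gamma)H_{k-1}<0$ there. By symmetry, the inner nodes for $s=0$ lie in
$[-\xi_{k+1}',\xi_{k+1}']$. By \eqref{eq:airy}, $b-\xi_{k+1}'\ge1.7k^{-1/6}$ for large $k$. Since
$\|J_s-J_0\|=O(k^{-1/2})$, the claim follows from Weyl's inequality.

Next we bound the speed of an inner node $y=y(s)$ from below. Since $N_s(y)=0$, and $H_k,H_{k-1}$ have no
common zero, there is $\lambda\ne0$ with
$$ H_k(y)=\lambda\gamma(b+sy),\qquad H_{k-1}(y)=\lambda(y+bs). $$
Consequently, at this point,
\begin{align*}
\partial_sN_s&=bH_k-\gamma yH_{k-1}=\lambda\gamma(b^2-y^2),\\
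\partial_yN_s&=H_k+k(y+bs)H_{k-1}-\gamma sH_{k-1}-\gamma(b+sy)(yH_{k-1}-H_k)=O(|\lambda|k^2).
\end{align*}
As $b^2-y^2\ge1$ on $\Lambda$, we get $|y'(s)|\ge c_0k^{-3}$ for an absolute constant $c_0>0$. In
particular $y(s)$ is monotone.

The set $\{P<0\}$ is a union of at most $2k$ open intervals, none of which meets $S$. So
$\Lambda\cap\{P\le0\}$ has measure at most $2k^{-6}$. The set of $s$ for which some inner node lies in it
has measure at most $k\cdot2k^{-6}\cdot k^3/c_0$, which is less than $1/k$ for large $k$. Choose
$s\in[0,1/k]$ outside this set. Then $P>0$ at all inner nodes and $P(\pm b)\ge0$, so the quadrature gives
$\EE P(G)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
Put $a=\sqrt{2\log n}$, $c=(x_{\max}+x_{\min})/2$ and $k=m(b)$. We first check that
Proposition~\ref{pr:lobatto} applies to $S=\{x_i-c\}$ with probability tending to one. Let
$d_n=a-(\log\log n+\log4\pi)/(2a)$. The variables $a(x_{\max}-d_n)$ and $a(-x_{\min}-d_n)$ converge jointly
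to independent Gumbel variables \cite[Chapter 1]{LLR83}. Hence $a(b-d_n)$ has a continuous limit law, and
\eqref{eq:mb} follows from the expansion of $m(\cdot)$. Also, with probability tending to one,
$$ \max_i|x_i|\le a,\qquad|c|\le1/2,\qquad\big|k-\tfrac12\log n\big|\le2(\log n)^{1/3}. $$
By \eqref{eq:airy}, the points $\xi_j$ near $a$ are spaced at distances of order $1/a$, whereas
$1/k=o(1/a)$. Continuity of the limit law thus gives $b\ge\xi_k+1/k$ with probability tending to one, and
$b\le\xi_{k+1}$ holds by definition. Finally, $c+\Lambda$ lies in the interval
$\{|x|\le a-(\log n)^{-1/6}\}$, on which $n\phi(x)\ge\exp((\log n)^{1/3})$ for large $n$. Divide this
interval into equal cells of length between $\frac14(\log n)^{-7}$ and $\frac13(\log n)^{-7}$. By a union
bound, every cell contains a sample point with probability tending to one. This gives the remaining
hypothesis.

\medskip\noindent\emph{Modes.}
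A nontrivial linear combination of $H_1,\ldots,H_{2k-2}$ has mean zero, so by
Proposition~\ref{pr:lobatto} it is negative somewhere on $S$. Since
$\partial_z^j\phi(z-x)=H_j(x-z)\phi(x-z)$, the origin is an interior point of the convex hull of the vectors
\begin{equation}\label{eq:hull}
\big(\partial_z^j\phi(z-x_i)\big|_{z=c}\big)_{j=1}^{2k-2},\qquad i=1,\ldots,n.
\end{equation}
By continuity, the same holds for the vectors of divided differences of $\phi'(\cdot-x_i)$ at points
$z_1<\cdots<z_{2k-2}$ close enough to $c$. After a linear change of coordinates, it holds for the vectors
$(\phi'(z_j-x_i))_j$. We can therefore choose $w$ so that $F_w'(z_j)$ has sign $(-1)^j$ for every $j$. Since
$F_w'$ is positive near $-\infty$ and negative near $+\infty$, the mixture has at least $k$ modes. By
\eqref{eq:m}, no choice of $w$ gives more.

\medskip\noindent\emph{Upper bound in \eqref{eq:flat}.}
By \eqref{eq:hull}, some $w$ has $F_w^{(j)}(c)=0$ for $1\le j\le2k-2$. We have
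$|F_w(z)|\le e^{(\operatorname{Im}z)^2/2}$ on $\mathbb{C}$. Cauchy's estimate on the circle of radius
$\sqrt j$ around $c$ then gives $|F_w^{(j)}(c)|/j!\le(e/j)^{j/2}$. Hence for $|z|\le1$,
$$ |F_w'(z)|\le\sum_{j\ge2k-1}j\,2^{j-1}(e/j)^{j/2}=e^{-k\log k+O(k)}, $$
and $k\log k=\frac12\log n\log\log n+O(\log n)$.

\medskip\noindent\emph{Lower bound in \eqref{eq:flat}.}
Fix any $w$ and let $\epsilon=\sup_{|z|\le1}|F_w'(z)|$, so that $|F_w^{(j)}(0)|\le(j-1)!\,\epsilon$ for
$j\ge1$. Let $\ell$ be the least integer with $\xi_\ell\ge a+1$. Then $\ell=a^2/4+O(a)$. Let $q$ be a
multiple of $H_\ell(x)/(x-\xi_\ell)$ with $\EE q(G)^2=1$, and expand
$$ P(x)\triangleq(x-a)q(x)^2=\sum_{j=0}^{2\ell-1}c_j\frac{H_j(x)}{\sqrt{j!}} . $$
Since $H_\ell$ is orthogonal to $q$, we have $c_0=\xi_\ell-a\ge1$. Gaussian hypercontractivity
\cite[Chapter 5]{Jan97} gives $\|q(G)\|_8\le7^{\ell/2}$, and so
$(\sum_jc_j^2)^{1/2}\le\|G-a\|_4\|q(G)\|_8^2\le(a+2)7^\ell$. As $P(x_i)\le0$ for all $i$ and
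$F_w(0)\ge\phi(a)$, the Cauchy-Schwarz inequality yields
$$ 0\ge\sum_iw_i\phi(x_i)P(x_i)=c_0F_w(0)+\sum_{j=1}^{2\ell-1}c_j\frac{F_w^{(j)}(0)}{\sqrt{j!}}
\ge\phi(a)-\epsilon\,(a+2)7^\ell\sqrt{(2\ell)!}\,. $$
Therefore $\log\epsilon\ge-\ell\log\ell-O(a^2)=-\frac12\log n\log\log n-O(\log n)$.
\end{proof}

\begin{remark}
The question in \cite{PW20a} arose from an attempt to show that the NPMLE constrained to $[-1,1]$ has
$O(\log n/\log\log n)$ atoms \cite[Section 5.3]{PW20b}. That bound was recently proved by Han, Shen and Wu
\cite{HSW26}, using the particular weights $1/p_\nu(x_i)$ in \eqref{eq:kkt}. Some information about the
weights is indeed necessary for counting the modes. In the proof above, $m(b)-2\sim\frac12\log n$ of the
modes lie between $z_1$ and $z_{2k-2}$, and hence in $[-1,1]$.

Note also that Theorem~\ref{th:main} is specific to intervals. For $k\ge3$, a set of $k$ widely separated
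means gives $k$ modes, but it supports no super-flat mixture of order $k$. We leave open the problem of
finding an exact criterion for a general set of means.
\end{remark}

\end{document}
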